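# The optimal superlinear rate of zeroth-order federated learning with fewer evaluations than dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order federated Newton methods estimate the Hessian from loss values in order to converge superlinearly. Existing schemes ask each client for more than $d$ evaluations per round, where $d$ is the dimension. We determine what is possible when each of $n$ clients makes only $r<d$ evaluations during the entire run. For well-conditioned least squares under interpolation, the best achievable contraction per round is $\sqrt{d^3/(nr^2)}$, up to logarithmic factors, once this quantity is small. An incremental Hessian estimator with four evaluations per client per round reaches error $\big(\tilde O(d^{3/2}/(k\sqrt n))\big)^k$ after $k$ rounds. Our main result is a matching lower bound for all randomized methods. It shows that superlinear convergence cannot begin before the budget suffices to estimate the full Hessian, and that the accuracy of this estimate limits every round. With unlimited rounds, the optimal error is $\exp(-\tilde\Theta(nr^2/d^2))$.

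## I. Introduction

In zeroth-order federated learning, a server trains a model with clients that can evaluate their losses but cannot differentiate them. Methods such as FedZO [3] replace gradients by finite differences. Maritan, Dey and Schenato [1] proposed FedZeN to obtain the superlinear rates of federated Newton methods [4] in this setting. It runs the incremental Hessian estimator of Leventhal and Lewis [2] along orthonormal directions generated from a shared seed.

Two premises underlie that proposal. One is that the evaluation budget can be made small enough for weak devices. The other is that superlinear convergence needs the full Hessian. Neither is settled in [1]. FedZeN uses at least $2d+1$ evaluations per client in each round, and the guarantee for its estimator needs about $d^2$ directions to halve the error, however many clients take part. No lower bound is given. We settle both questions for least squares under interpolation.

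Known zeroth-order lower bounds concern other models: a fresh sample at each step [6], or exact values of a single objective [7], [8]. Under interpolation, [9] studies federated minimax complexity and [10] studies zeroth-order SGD. We know of no superlinear guarantee, and no limit on one, for $o(d)$ evaluations per client.

The closest statistical result is due to Azizyan, Krishnamurthy and Singh [11]. They show that $r$ random projections of each of $n$ samples determine a covariance matrix to spectral accuracy $\tilde\Theta(\sqrt{d^3/(nr^2)})$. This does not limit optimization, because a method can adapt its queries and need never form a Hessian.

**Contributions:** Put $k_0=\sqrt{d^3/n}$ and regard the condition number as fixed.

*(i)* We give a method with four evaluations and two uploaded scalars per client per round, whose contraction factor in round $k$ is $\tilde O(k_0/k)$ (Theorem 1). This is superlinear convergence in the non-asymptotic sense of [5]. For $n=d^2$ it starts after $\tilde O(\sqrt d)$ evaluations per client.

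*(ii)* Every method with $K$ rounds and $r\le d/8$ evaluations per client has error at least $\big(c/(1+r\log d/k_0)\big)^K$, up to a constant (Theorem 3). Below the threshold $r\approx k_0$, convergence is at best linear. Above it, the optimal error is $(\tilde\Theta(k_0/r))^K$ for all $K\le d$. Adding clients therefore advances the superlinear phase by a factor $\sqrt n$ and no more, up to logarithms.

*(iii)* With unlimited rounds the optimal exponent is $\tilde\Theta(nr^2/d^2)$, quadratic in the budget, provided $nr\ge\tilde\Omega(d^2)$ (Theorems 2 and 4).

The upper bounds combine known devices: covariance estimation from incomplete samples [11], [12], attribute sampling [13], and iteration with an approximate Hessian [14]. The lower bounds integrate by parts against the posterior, as in the van Trees inequality [16] and Hardy's inequality. Rajaraman and Han [15] likewise derive anti-concentration from posterior Fisher information, for convex bandits. Our new ingredient is a joint deformation of the Hessian and the minimizer that can be repeated at every scale.

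**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\ell=\log d$, and $\partial_X$ is the derivative along a vector field $X$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\ell$.

## II. Problem Formulation

Client $i\in[n]$ holds a sample $(a_i,y_i)\in\mathbb R^d\times\mathbb R$. The objective and its Hessian are
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12(a_i^Tx-y_i)^2,\qquad H=\frac1n\sum_{i=1}^n a_ia_i^T .$$

**Assumption 1 (Interpolation).** There is $x^\star$ with $\|x^\star\|\le1$ and $y_i=a_i^Tx^\star$ for all $i$. Moreover $mI\preceq H\preceq LI$ and $\|a_i\|^2\le Ld$, with $m,L>0$ known. We write $\kappa=L/m$.

The data are otherwise arbitrary. Interpolation is the natural regime for $r<d$, since nonzero residuals make the minimizer depend on components of the $a_i$ that are never observed.

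**Assumption 2 (Size).** For a sufficiently large $C$, $d\ge C$ and $Cd\le n\le d^3$.

An *$(r,K)$-method* runs for $K$ rounds. In each round it chooses a list of points for every client, using its randomness and all earlier answers, and then receives the values of $f_i$ at these points. Lists may be empty, and each client is evaluated at most $r$ times in total. The method finally outputs a point $\hat x$. Computation and memory are unrestricted.

A device that reports the losses of several samples separately counts as several clients. If it reports only their average, the lower bounds still hold with $n$ equal to the total number of samples.

## III. Zeroth-order Estimators

### A. Linear measurements from loss values

Draw an anchor $b\sim\mathcal N(0,I)$ and let $\varrho_i=\sqrt{2f_i(b)}$. Almost surely $\varrho_i>0$ unless $a_i=0$, in which case the client reports zeros. Negating $(a_i,y_i)$ leaves $f_i$ unchanged, so we may assume $a_i^T(b-x^\star)=\varrho_i$. For every $\mu>0$,
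$$a_i^Tv=\frac{f_i(b+\mu v)-f_i(b-\mu v)}{2\mu\varrho_i},\qquad a_i^T(x-x^\star)=\varrho_i+a_i^T(x-b). \tag{1}$$
A coordinate of $a_i$, or a signed residual, thus costs two evaluations.

### B. One Stiefel frame, traversed in independent orders

Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis. Give each client an independent uniform permutation $\sigma_i$ of $[d]$. After $k$ coordinate measurements per client, the server knows
$$\hat a_i^k=\sum_{j\le k}(a_i^Tu_{\sigma_i(j)})\,u_{\sigma_i(j)},\qquad M_k=\frac1n\sum_i\hat a_i^k(\hat a_i^k)^T .$$
For $k\ge2$ put $\alpha_k=\frac{d(d-1)}{k(k-1)}$. With diagonals taken in the basis $(u_j)$, the Hessian estimator is
$$H_k=\alpha_kM_k-(\alpha_k-d/k)\operatorname{diag}(M_k). \tag{2}$$

### C. Gradient estimator

Assign each client independently and uniformly to one of $J\le n$ groups. The residuals of group $j$ at $x$ give
$$g_k^j(x)=G_k^j(x-x^\star),\qquad G_k^j=\frac{Jd}{nk}\sum_{i\in\text{group }j}\hat a_i^k\,a_i^T . \tag{3}$$

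**Lemma 1 (Estimation errors).** Fix $k\le d$ and $J$, and let $\nu=Jd^2/(nk)$. With probability at least $1-d^{-3}$:

(a) if $k\ge\ell k_0$, then $\|H_k-H\|\le CL\ell k_0/k$;

(b) if $\ell\sqrt\nu\le1$, then $\|G_k^j-H\|\le CL\ell\sqrt\nu$ for all $j$.

*Proof.* Concentration on the sphere gives $(a_i^Tu_j)^2\le CL\ell$ for all $i,j$, with probability $1-d^{-4}$. Condition on such a basis. Then $\|\hat a_i^k\|^2\le CL\ell k$. With $\alpha_1^{-1}=0$,
$$\mathbb EM_k=\alpha_k^{-1}H+(k/d-\alpha_k^{-1})\operatorname{diag}(H)\preceq (kL/d)I .$$
It follows that $\mathbb EH_k=H$. Also $\mathbb EG_k^j=H$.

We use the matrix Bernstein inequality [17]. Suppose that independent $d\times d$ matrices satisfy $\|X_i\|\le R_0$, and that $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$ have norm at most $V$. Then $\|\sum(X_i-\mathbb EX_i)\|\le C(\sqrt{V\ell}+R_0\ell)$ with probability $1-d^{-8}$.

For $M_k$ take $R_0=CL\ell k/n$ and $V=R_0kL/d$. Since $\alpha_k\le2d^2/k^2$,
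$$\|H_k-H\|\le2\alpha_k\|M_k-\mathbb EM_k\|\le CL\big(\ell k_0/k+\ell^2d^2/(nk)\big).$$
As $d^2/(nk)\le(k_0/k)^2$, this proves (a). For $G_k^j$ take $R_0=CL\nu\sqrt\ell$ and $V=L^2\nu$. A union bound over $j$ proves (b). ∎

These bounds are in operator norm. They hold for all iterates at once, so the same coordinates can be reused in every round.

## IV. Federated Newton Method

Let $k_1=\lceil C_1\kappa\ell k_0\rceil$, where $C_1$ is a large absolute constant.

> **Algorithm 1**
>
> **Initialization:** Generate $b$, $(u_j)$ and $(\sigma_i)$ from shared randomness. Set $x_1=0$ and $J=1$. Each client evaluates $f_i(b)$.
>
> **For** $k=1,\dots,d$:
> 1. The server broadcasts $x_k$.
> 2. Client $i$ computes $a_i^Tu_{\sigma_i(k)}$ and $a_i^T(x_k-x^\star)$ by (1) and uploads both.
> 3. If $k\ge k_1$, the server sets $x_{k+1}=x_k-H_k^{-1}g_k^1(x_k)$. Otherwise $x_{k+1}=x_k$.

Two features distinguish this scheme from FedZeN. Different clients probe different directions, so the estimate improves with $n$. Also, $k$ coordinates of a sample reveal $k^2$ entries of its Hessian, so the information grows quadratically with the number of rounds.

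## V. Convergence Analysis

**Theorem 1 (Superlinear convergence).** With probability at least $1-d^{-2}$, Algorithm 1 satisfies, for all $k_1\le k\le d$,
$$\|x_{k+1}-x^\star\|\le\frac{k_1}{k}\,\|x_k-x^\star\|\qquad\text{and}\qquad\|x_{k+1}-x^\star\|\le\Big(\frac{ek_1}{k}\Big)^k .$$

*Proof.* Apply Lemma 1 for every such $k$, noting that $\sqrt\nu\le k_0/k$. For large $C_1$, both $H_k$ and $G_k^1$ lie within $mk_1/(4k)$ of $H$. Hence $\|H_k^{-1}\|\le2/m$, and the identity
$$x_{k+1}-x^\star=H_k^{-1}(H_k-G_k^1)(x_k-x^\star) \tag{4}$$
gives the first claim. The second follows from $\prod_{j=k_1}^k(k_1/j)\le k_1^k/k!$. ∎

**Theorem 2 (Prescribed budgets).** Let $5\le r\le d$. There are $(r,K)$-methods that achieve the following with probability at least $1-d^{-3}$.

(a) If $K\le d$, then $\|\hat x-x^\star\|\le(C\kappa\ell k_0/r)^K$.

(b) If $nr\ge C\kappa^2\ell^2d^2$, then
$$\|\hat x-x^\star\|\le\exp\Big(-\frac1{2\kappa}\min\Big\{K,\frac{c\,nr^2}{\kappa^2\ell^2d^2}\Big\}\Big).$$

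*Proof.* Let $s=\lfloor(r-1)/4\rfloor$. Start at $0$ and measure $s$ coordinates per client in the first round. The groups then take turns supplying residuals, each for at most $s$ rounds, beginning in that same round. No client exceeds $1+4s\le r$ evaluations.

For (a), output $0$ if the bound exceeds one. Otherwise take $J=\lceil K/s\rceil$, so that $\nu\le2(k_0/s)^2$. Iterate $x\leftarrow x-H_s^{-1}g_s^j(x)$ and argue as in (4).

For (b), take $J=\lfloor c\,ns/(\kappa\ell d)^2\rfloor\ge1$, so that $\|G_s^j-H\|\le m/2$. Each of the $\min\{K,Js\}$ steps $x\leftarrow x-g_s^j(x)/L$ contracts the error by $1-1/(2\kappa)$. ∎

## VI. Lower Bounds

We strengthen the oracle so that it returns the signed residual $a_i^T(x-x^\star)$. This is affine in $x$, so we may assume that each client's query points are affinely independent. The instances will be random, so we may fix the method's randomness.

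### A. Two lemmas

The first lemma says that a posterior has little mass in a region that can be expanded at a small cost in log-density.

**Lemma 2 (Anti-concentration).** Let $(\theta,\tau)$ have joint density $\pi$, with $\theta$ in a Euclidean space. For each $\tau$, let $\varphi(\cdot,\tau)$ be Lipschitz and compactly supported, with values in $[0,1]$. Near its support, let $\pi(\cdot,\tau)$ be positive and $C^1$, and let $X(\cdot,\tau)$ be a $C^1$ vector field. Suppose that, almost everywhere on $\{\varphi>0\}$,
$$|\partial_X\varphi|\le8,\qquad\operatorname{div}X+\partial_X\log\pi\ge d/4-B,$$
where $B=B(\theta,\tau)\ge0$. Then $\mathbb P(\varphi=1)\le2^{-\lfloor d/128\rfloor}+8\,\mathbb E[B]/d$.

*Proof.* Let $p=\lfloor d/128\rfloor$. For each $\tau$ we have $\int\operatorname{div}(\varphi^p\pi X)\,d\theta=0$. Expanding and integrating over $\tau$ gives
$$\tfrac d4\,\mathbb E\varphi^p\le\mathbb EB+8p\,\mathbb E\varphi^{p-1}.$$
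Now use $8p\le d/16$ and $\varphi^{p-1}\le2\varphi^p+2^{1-p}$. ∎

The second lemma controls the likelihood on subspaces chosen after seeing the data.

**Lemma 3 (Adaptive sample covariance).** Let $\gamma_t\sim\mathcal N(0,1)$ be adapted to a filtration and independent of its past. Let $i_t\in[n]$ and $q_t\in\mathbb R^d$ be predictable, with each index occurring at most $r\le d$ times. Put
$$\psi_i=\sum_{t:i_t=i}\gamma_tq_t,\qquad\Gamma_i=\sum_{t:i_t=i}q_tq_t^T,\qquad\Gamma=\sum_i\Gamma_i,\qquad S=\sum_i\psi_i\psi_i^T-\Gamma .$$
Assume $\Gamma_i\preceq I$ for all $i$, and fix $0<\beta\le c/(r+\ell)$. With probability at least $1-d^{-40}$, every orthogonal projector $Q$ satisfies
$$\|QSQ\|\le C\beta(r+\ell)\|Q\Gamma Q\|+C\ell/\beta .$$

*Proof.* Add steps with $q_t=0$ so that each index occurs exactly $r$ times. The Gaussians of one client are selected predictably, so they are independent. Except with probability $d^{-41}$, their squares sum to at most $R=C(r+\ell)$ for every client. Replace $q_t$ by $0$ once the client's running sum of squares has exceeded $R$. This changes nothing outside the exceptional event.

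Let $\psi$ be the partial sum of client $i_t$ before step $t$. If $q_t\ne0$, then $\|\psi\|^2\le R$. The increment of $S$ is
$$Z_t=\gamma_t(q_t\psi^T+\psi q_t^T)+(\gamma_t^2-1)q_tq_t^T .$$
It has conditional mean zero, and $\|\beta Z_t\|\le(\gamma_t^2+1)/4$. For symmetric $Z$ we have $e^Z\preceq I+Z+\frac12e^{\|Z\|}Z^2$. Also $(q_t\psi^T+\psi q_t^T)^2\preceq2Rq_tq_t^T+2\psi\psi^T$. Therefore
$$\log\mathbb E_{t-1}e^{\pm\beta Z_t}\preceq\beta^2V_t,\qquad V_t=C(Rq_tq_t^T+\psi\psi^T).$$

Let $S^{(j)}$ be $S$ restricted to the first $j$ steps of each client. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Z)$ for fixed symmetric $A$ [17]. Applying it step by step, as in [18], yields
$$\mathbb E\operatorname{tr}\exp\Big(\pm\beta S^{(j)}-\beta^2\sum_tV_t\Big)\le d .$$
By Markov's inequality, except with probability $d^{-41}$,
$$\pm S^{(j)}\preceq\beta\sum_tV_t+\frac{C\ell}\beta I\qquad\text{for all }j\le r .$$
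Moreover $\sum_tV_t\preceq C\big((R+r)\Gamma+\sum_{j<r}S^{(j)}\big)$. So $N=\max_j\|QS^{(j)}Q\|$ satisfies
$$N\le C\beta\big((R+r)\|Q\Gamma Q\|+rN\big)+C\ell/\beta .$$
Since $C\beta r\le1/2$, the claim follows. ∎

### B. The accuracy of the Hessian limits every round

**Theorem 3 (Main lower bound).** Let $1\le r\le d/8$ and $K\ge1$. For every $(r,K)$-method there is an instance satisfying Assumption 1 with $m=1/2$ and $L=2$ on which, with probability at least $0.9$,
$$\|\hat x-x^\star\|\ge\frac1{600}\Big(\frac{c}{1+\ell r/k_0}\Big)^K .$$

The proof changes the covariance only along directions that few clients have probed. At the same time it moves $x^\star$, so that the population loss and gradient at a nearby point stay fixed. The answers barely register this change, which leaves $x^\star$ uncertain at the next scale.

*Proof.* At most $nr$ rounds are nonempty, so assume $K\le nr\le d^4$. Put
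$$c_0=\frac1{600},\qquad\lambda=\frac{c}{1+\ell r/k_0}\le10^{-4},\qquad\rho_k=\tfrac12\lambda^{k-1}.$$

*Step 1: the instance.* Let $W$ be a symmetric matrix with density proportional to $e^{-d\|W\|_F^2/4}$, and let $\Sigma=I+W/20$. Independently draw $x^\star\sim\mathcal N(0,\rho_1^2I/d)$. Given $\theta=(\Sigma,x^\star)$, draw the $a_i$ independently from $\mathcal N(0,\Sigma)$. If $\|W\|\ge5$, use $\mathcal N(0,I)$ instead.

For the analysis only, introduce *hints* $h_1=0$ and $h_k=x^\star+\mathcal N(0,\rho_k^2I/d)$ for $2\le k\le K+1$, with independent noises. Standard Gaussian tail bounds show that, except with probability $e^{-cd}$, Assumption 1 holds together with the event
$$\mathcal B=\{\|W\|\le3,\ \ \|h_k-x^\star\|\le2\rho_k\text{ for all }k\}.$$

*Step 2: the induction.* For $k\le K$, let $A_{k,i}$ be the affine hull of the points given to client $i$ in rounds $1,\dots,k$. The distance to an empty hull is infinite. Let $P_{k,i}$ project onto the span of the vectors $x-h_k$, where $x$ ranges over those points.

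Let $Q_k$ project onto the span of the eigenvectors of $\sum_iP_{k,i}$ with eigenvalue at most $8nr/d$. This sum has trace at most $nr$, so $\dim\ker Q_k\le d/8$. Put $A_{k,0}=h_k+\ker Q_k$, and put $A_{K+1,i}=\{\hat x\}$ for all $i$. Define
$$\mathcal E_k=\{\operatorname{dist}(x^\star,A_{k,i})\ge2c_0\rho_k\text{ for all }0\le i\le n\}.$$
The sets $A_{1,i}$ are deterministic and have dimension at most $d/8$. Hence $\mathcal E_1$ fails with probability at most $e^{-cd}$.

Fix $k\le K$. Let $\tau$ consist of $h_2,\dots,h_{k+1}$ and the answers of rounds $1,\dots,k$. It determines all $A_{k,i}$ and all $A_{k+1,i}$. We shall prove that, for each nonempty $A=A_{k+1,i}$,
$$\mathbb P\big(\mathcal B\cap\mathcal E_k\cap\{\operatorname{dist}(x^\star,A)<2c_0\rho_{k+1}\}\big)\le d^{-10}. \tag{5}$$
A union bound over $k$ and $i$ then shows that Assumption 1 and $\mathcal E_{K+1}$ hold together with probability at least $0.9$. Since $2c_0\rho_{K+1}=c_0\lambda^K$, averaging over instances proves the theorem.

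*Step 3: the cutoff.* Fix $\tau$ and a point $x_A\in A$. Write $Q=Q_k$ and
$$v=\frac{h_k-x^\star}{\rho_k},\qquad v'=\frac{h_k-h_{k+1}}{\rho_k}.$$
Let $P$ project onto the vectors orthogonal to $\ker Q$, to $v'$ and to the direction space of $A$. Its rank is at least $3d/4-1$. Put $o=P(x_A-x^\star)/\rho_k$, so that $\|o\|\le\operatorname{dist}(x^\star,A)/\rho_k$.

Let $\varphi$ be the positive part of
$$\min\Big\{1,\ \ 4-\|W\|,\ \ 3-\max_{j\le k+1}\frac{\|h_j-x^\star\|}{\rho_j},\ \ \min_{0\le i\le n}\frac{\operatorname{dist}(x^\star,A_{k,i})}{c_0\rho_k}-1,\ \ 3-\frac{\|o\|}{c_0\lambda}\Big\}.$$
It equals $1$ on the event in (5). All estimates below are made on the support of $\varphi$. There
$$\tfrac45I\preceq\Sigma\preceq\tfrac65I,\qquad\|v-v'\|\le3\lambda,\qquad\|Qv\|\ge c_0,\qquad\|o\|\le3c_0\lambda .$$
In particular $Qv'\ne0$ unless $\varphi\equiv0$. The unit vector $w=Qv'/\|Qv'\|$ depends only on $\tau$, and
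$$w^Tv\ge c_0-6\lambda\ge c_0/2,\qquad\|Pv\|\le3\lambda .$$

*Step 4: the deformation.* In the coordinates $(\Sigma,v)$, define $X=(\dot\Sigma,\dot v)$ by
$$\xi=o-\frac{o^Tv}{w^Tv}\,w,\qquad\dot v=\Sigma^{-1}\xi,\qquad\dot\Sigma=-\frac{\xi w^T+w\xi^T}{w^Tv}.$$
Both $\xi$ and $w$ lie in the range of $Q$. Since $\xi^Tv=0$,
$$\partial_X(\Sigma v)=0,\qquad\partial_X(v^T\Sigma v)=0. \tag{6}$$
From $|o^Tv|\le3\lambda\|o\|$ we get $\|\xi\|\le\frac32\|o\|$. Consequently
$$\frac{\|\xi\|}{w^Tv}\le9\lambda,\qquad\|\dot\Sigma\|\le18\lambda,\qquad\|\partial_Xx^\star\|=\rho_k\|\dot v\|\le6c_0\rho_{k+1}. \tag{7}$$
Applying (7) to each entry of the minimum gives $|\partial_X\varphi|\le8$.

The component $\dot\Sigma$ does not depend on $\Sigma$, and $\partial o/\partial v=P$. Thus
$$\operatorname{div}X=\operatorname{tr}(\Sigma^{-1}P)-w^T\Sigma^{-1}\Big(\frac{o+Pv}{w^Tv}-\frac{o^Tv}{(w^Tv)^2}\,w\Big)\ge\frac56\Big(\frac{3d}4-1\Big)-2\ge\frac d2 .$$

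*Step 5: the density.* The queries are functions of the transcript. By the chain rule, the joint density is
$$\pi(\theta,\tau)\propto e^{-d\|W\|_F^2/4}\ \prod_{j\le k+1}e^{-d\|h_j-x^\star\|^2/(2\rho_j^2)}\ \prod_i\mathcal N(z_i;0,D_i).$$
Here $z_i$ lists the answers of client $i$, and $D_i=E_i^T\Sigma E_i$, where $E_i$ has a column $x-x^\star$ for each of its query points $x$. On the support, $x^\star\notin A_{k,i}$, so $D_i$ is invertible.

By (7), the first factor contributes at most $720\lambda d\le d/12$ to $|\partial_X\log\pi|$. The second contributes at most
$$\sum_{j\le k+1}\frac{3d}{\rho_j}\cdot6c_0\rho_{k+1}\le36c_0d\le\frac d{12}.$$

For the third, let $Y_i$ have the columns $x-h_k$, so that $E_i=Y_i+\rho_kv\mathbf 1^T$. By (6), $\partial_XD_i=Y_i^T\dot\Sigma Y_i$. Put
$$\psi_i=Y_iD_i^{-1}z_i,\qquad\Gamma_i=Y_iD_i^{-1}Y_i^T,\qquad S=\sum_i(\psi_i\psi_i^T-\Gamma_i).$$
The third factor then contributes
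$$\tfrac12|\operatorname{tr}(S\dot\Sigma)|=\frac{|\xi^TSw|}{w^Tv}\le9\lambda\|QSQ\|. \tag{8}$$

*Step 6: bounding $QSQ$.* For any coefficient vector $\omega$,
$$\|E_i\omega\|\ge|\mathbf 1^T\omega|\operatorname{dist}(x^\star,A_{k,i})\ge c_0\rho_k|\mathbf 1^T\omega| .$$
Since $\|v\|\le3$, it follows that $\|Y_i\omega\|\le(1+3/c_0)\|E_i\omega\|$. Hence $\Gamma_i\preceq C_2P_{k,i}$ with $C_2=\frac54(1+3/c_0)^2$. By the definition of $Q$, we obtain $\|Q\sum_i\Gamma_iQ\|\le8C_2nr/d$.

Condition on $\theta$ and on all hints, and order the queries chronologically. Let $D_i=F_iF_i^T$ be the lower triangular Cholesky factorization. The entries $\gamma_t$ of the vectors $F_i^{-1}z_i$ are the Gaussian innovations of the answers. The corresponding columns $q_t$ of $Y_iF_i^{-T}$ are predictable. In these terms, $\psi_i$ and $\Gamma_i$ have the form required in Lemma 3.

Apply that lemma to $q_t/\sqrt{C_2}$, replaced by zero once the client's partial sum $\sum q_tq_t^T$ would exceed $C_2$ in norm. This truncation is predictable, and it is inactive when $\varphi>0$. Choose $\beta=c\min\{1/(r+\ell),\sqrt{d/(nr^2)}\}$. On $\{\varphi>0\}$, outside an event $\mathcal F$ of probability at most $d^{-40}$, we get
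$$\|QSQ\|\le C\big(\ell^2+\ell r\sqrt{n/d}\big)\le Cd\,(1+\ell r/k_0).$$
If the constant in $\lambda$ is small enough, (8) is at most $d/12$ outside $\mathcal F$.

Lemma 2 therefore applies with $B=\|S\|\,\mathbf 1\{\mathcal F,\ \varphi>0\}$. On the support, $\|S\|\le C_2(n+\sum_t\gamma_t^2)$. By Cauchy–Schwarz, $\mathbb EB\le Cnr\,d^{-20}\le Cd^{-16}$. This proves (5). ∎

**Remark 1.** After $K$ rounds, Algorithm 1 has used $r=4K+1$ evaluations per client. For $k_1\le K\le d/40$ and $\kappa=4$, Theorems 1 and 3 place the optimal error at this budget between
$$\Big(\frac{c\,d^{3/2}}{K\sqrt n\,\log d}\Big)^K\qquad\text{and}\qquad\Big(\frac{C\,d^{3/2}\log d}{K\sqrt n}\Big)^K .$$

### C. Unlimited rounds

**Theorem 4 (Total budget).** Let $1\le r\le d/8$. For every method with $r$ evaluations per client and any number of rounds, there is an instance as in Theorem 3 on which, with probability at least $0.9$,
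$$\|\hat x-x^\star\|\ge c\exp(-C\ell^2nr^2/d^2).$$

*Proof.* Draw $a_i\sim\mathcal N(0,I)$ and $x^\star\sim\mathcal N(0,I/(4d))$ independently. Assumption 1 fails with probability at most $e^{-cd}$. We may assume that exactly $T=nr$ queries are made, one at a time.

Let $A_t$ be the affine hull of the points given so far to the client of query $t$, including that query. Let $A_{T+1}=\{\hat x\}$. With $R$ as in Lemma 3 and $C_3$ large, put $\delta=C_3R\ell/d^2$ and $\rho_t=e^{-\delta t}/600$. Write $\Delta_t=\operatorname{dist}(x^\star,A_t)$.

Fix $t\le T+1$. Apply Lemma 2 with $\theta=x^\star$, with $\tau$ the first $t-1$ answers, and with
$$X=x^\star-\operatorname{proj}_{A_t}(x^\star),\qquad\varphi=\Big[\min\Big\{1,\ 2-\|x^\star\|,\ \min_{j<t}\frac{\Delta_j}{\rho_j}-1,\ 3-\frac{\Delta_t}{\rho_t}\Big\}\Big]_+ .$$
On the support, $\|X\|\le3\rho_t$, $|\partial_X\varphi|\le3$ and $\operatorname{div}X\ge7d/8$. The prior contributes at most $24\rho_td\le d/8$ to $|\partial_X\log\pi|$.

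For one client, define $E$, $F$ and the innovations $\gamma_j$ as before, now with $\Sigma=I$. Let $q_j$ be the columns of $EF^{-T}$, which are orthonormal. Let $b_j$ be the entries of $F^{-1}\mathbf 1$. Then $\sum b_j^2=\mathbf 1^T(E^TE)^{-1}\mathbf 1$ is the inverse squared distance from $x^\star$ to the client's affine hull.

The gradient of this client's log-likelihood with respect to $x^\star$ is
$$\sum_jb_jq_j-\zeta\psi,\qquad\text{where }\psi=\sum_j\gamma_jq_j,\quad\zeta=\sum_j\gamma_jb_j .$$
With $\psi$ and $\zeta$ taken just before query $j$, that query changes the gradient by
$$-\gamma_j(b_j\psi+\zeta q_j)-(\gamma_j^2-1)b_jq_j .$$
Given $x^\star$, these are martingale differences. Replace a difference by zero if $\Delta_j<\rho_j$, or if the client's earlier squared innovations sum to more than $R$. The truncation is predictable. It leaves differences of norm at most $\chi_j(\gamma_j^2+1)$, where $\chi_j=2\sqrt R/\rho_j$.

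By Bernstein's inequality for vector martingales [19], such a sum has norm at most $C\big(\sqrt{\ell\sum\chi_j^2}+\ell\max\chi_j\big)$, except with probability $d^{-41}$. Also $\sum_{j<t}\rho_j^{-2}\le\rho_t^{-2}/(2\delta)$. So, outside an event of probability $d^{-40}$, the likelihood contributes at most
$$C\sqrt R\,\big(\sqrt{\ell/\delta}+\ell\big)\le d/2$$
on the support. On the exceptional event it contributes at most $3(n+\sum_j\gamma_j^2)$. Hence Lemma 2 applies with $\mathbb EB\le Cd^{-16}$, and
$$\mathbb P\big(\|x^\star\|\le1,\ \ \Delta_j\ge2\rho_j\text{ for all }j<t,\ \ \Delta_t<2\rho_t\big)\le d^{-10}.$$
A union bound over $t$ gives $\|\hat x-x^\star\|\ge2\rho_{T+1}$ with the required probability. Finally, $\delta(T+1)\le C\ell^2nr^2/d^2$. ∎

## VII. Conclusions

For interpolating least squares, a federation can converge superlinearly before any client has spent the cost of one finite-difference gradient. Up to logarithms, the superlinear phase starts at $\sqrt{d^3/n}$ evaluations per client. From then on, the optimal contraction per round is the spectral accuracy $\sqrt{d^3/(nr^2)}$ of the Hessian estimate, and incremental estimation attains it.

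Several questions remain open. The two bounds on the contraction differ by a factor $O(\log^2d)$, and we do not claim the optimal dependence on $\kappa$. Theorem 3 fixes the points of a round before its answers arrive, as FedZeN does, so adaptive local steps are covered only by Theorem 4. The lower bounds apply to every class of losses that contains our instances, but the upper bounds use the least-squares structure and exact values.
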